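\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oK}{\mathsf{K}}
\newcommand{\oR}{\mathsf{R}}
\newcommand{\oG}{\mathsf{G}}
\newcommand{\oX}{\mathsf{X}}
\newcommand{\oY}{\mathsf{Y}}
\newcommand{\oM}{\mathsf{M}}
\newcommand{\oO}{\mathsf{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Chaos at the onset of the heterogeneous oscillatory state in
infinitely large random networks with delayed interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Random networks with delayed, partially anti-symmetric interactions can lose
stability at a non-zero frequency $\omega_c$. Whether the resulting state is
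chaotic has remained open. We determine this state rigorously for $\tanh$
units with Gaussian couplings, at a small relative distance $\eps$ above the
instability, starting from a small random kick and letting the number of units
tend to infinity first. At all late times the autocorrelation at lag $t$ is
$\eps\cos(\omega_ct)\sech(\kappa\eps t)$ to leading order, and the phases of
the units are asymptotically uniform. No periodic component survives, and the
mean-field Lyapunov exponent is positive and of order $\eps^2$, with an
explicit constant. Below the instability, the response to a random kick of any
size dies out.
\end{abstract}

\maketitle

\section{Introduction}

When a low-dimensional system loses stability at a non-zero frequency, the
Hopf theorem tells us what comes next: in the supercritical case, a small
limit cycle. In a large disordered network a whole continuum of modes reaches
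the imaginary axis together, and that theorem no longer applies.

Bimbard, Ledoux and Ostojic \cite{BLO} found such an instability in random
networks whose interactions are delayed and partially anti-symmetric. In their
simulations the units oscillate with scattered phases. The motion is periodic
when one mode is unstable, but its autocorrelation is damped when several are.
They suggested that the damping might signal chaos and left the question open.
The classical theory of chaos in random networks \cite{SCS,CS} does not answer
it. That theory concerns a zero-frequency instability, assumes that a
stationary state is reached, and uses the fact that each unit is a Gaussian
process. With correlated reciprocal weights a unit receives a retarded echo of
its own output, and is no longer Gaussian \cite{MBO}.

Here we solve the bifurcation problem in the limit of infinitely many units.
Theorem~\ref{thm:below} shows that a random kick of any size dies out up to
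the linear instability. Theorem~\ref{thm:main} describes what a small kick
develops into slightly above it: a chaotic oscillation, whose amplitude,
envelope and Lyapunov exponent we compute to leading order. Stationarity is
not assumed. We derive an evolution equation for the envelope of the
autocorrelation, which takes the place of the Hopf normal form, and control
the network with it for all times.

\section{Network model}

The network of Ref.~\cite{BLO} is
\begin{equation}
\dot x_i(t)=-x_i(t)+\sum_{j=1}^NJ_{ij}\,\phi(x_j(t-D)),
\qquad \phi=\tanh,\quad D>0 .
\end{equation}
The couplings are centered Gaussians of variance $g^2/N$, and $J_{ij},J_{ji}$
have correlation $\tau\in(-1,1)$. We realize this as $J=g(w_1W+w_2W^{T})$,
where $W$ has independent $\mathcal N(0,1/N)$ entries, $w_1^2+w_2^2=1$ and
$2w_1w_2=\tau$. The diagonal has vanishing norm and plays no role.

The network is at rest for $t<0$ and is kicked to $x(0)=a\xi$. Let $y(t)$ be
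the derivative of $x(t)$ with respect to $x(0)$ in a direction $\xi'$. Here
$\xi,\xi'$ are standard Gaussian vectors, independent of each other and of
$J$. With $u=\phi(x)$ and $h=\phi'(x)y$,
\begin{equation}\label{int}
x=ae^{-t}\xi+\oK Ju,\qquad y=e^{-t}\xi'+\oK Jh,\qquad
\oK f(t)=\int_0^{(t-D)_+}e^{-(t-D-s)}f(s)\,ds .
\end{equation}
The Laplace symbol of $\oK$ is $1/\mu$, where
$\mu(\lambda)=(1+\lambda)e^{\lambda D}$. We also put $\psi(x)=x-\phi(x)$.

To describe the limit, let $\Omega$ be a probability space generated by two
standard Gaussians, again called $\xi,\xi'$, and an infinite sequence of
further ones, all independent. Let $S$ be the isometry of $L^2(\Omega)$ that
maps an orthonormal basis to this sequence. Its range consists of jointly
Gaussian variables independent of $\xi,\xi'$. We write $\|\cdot\|_k$ for the
norm of $L^k(\Omega)$ and omit the index when $k=2$. The following description
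is an operator form of the tree calculus of Ref.~\cite{JP}.

\begin{lemma}\label{lem:limit}
Let $x_t,y_t\in L^2(\Omega)$ solve Eq.~\eqref{int} with $J$ replaced by
$\cJ=g(S+\tau S^*)$. For finitely many times $t_k$, the empirical distribution
of $(x_i(t_k),y_i(t_k))_k$ converges almost surely, with its second moments,
to the law of $(x_{t_k},y_{t_k})_k$.
\end{lemma}

\begin{proof}
Because of the delay, the equations are solved uniquely in steps of length
$D$. We use Theorem~2.10 of Ref.~\cite{Yang}. It applies to any finite list of
vectors built from $\xi,\xi'$ by polynomially bounded coordinatewise maps and
multiplications by $W$ or $W^T$. It states that empirical averages of
polynomially bounded functions converge almost surely to expectations over
limit variables. The limit variable of $Wf$ is
$\hat Z^{Wf}+\sum_kf_k\,\E[\partial f/\partial\hat Z^{W^Tf_k}]$, and
symmetrically for $W^T$. The families $\hat Z^{W\cdot}$ and
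$\hat Z^{W^T\cdot}$ are centered Gaussian with covariance
$\langle f,f'\rangle$, independent of each other and of $\xi,\xi'$. We may
identify $w_1\hat Z^{Wf}+w_2\hat Z^{W^Tf}$ with $Sf$. The limit of $Jf$ is
then $gSf+g\tau\sum_kf_k\,\E[\partial f/\partial(Sf_k)]$, which equals $\cJ f$
by Gaussian integration by parts.

Say that a sequence of vectors is represented by $f\in L^2(\Omega)$ if it and
$f$ are approximated arbitrarily well, in mean square, by a vector of such a
list and its limit variable. This property survives limits, linear
combinations, $\phi$, and multiplication by $J$, whose norm stays bounded. It
also survives $(x,y)\mapsto\phi'(x)y$. For this, approximate $y$ first and use
\[
\|\phi'(x)y-\phi'(\tilde x)\tilde y\|\le\|y-\tilde y\|
+\|x-\tilde x\|^{1/2}\|\tilde y\|_4 .
\]
In mean square, $x$ and $y$ are locally Lipschitz in time, uniformly in $N$.
If they are represented on $[0,t]$, we can therefore replace first $y$ and
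then $x$ by step functions there. Eq.~\eqref{int} shows that they are
represented on $[0,t+D]$.
\end{proof}

The autocorrelation and the upper and lower mean-field Lyapunov exponents are
\begin{gather*}
\Delta(t,s)=\lim_{N\to\infty}\frac1N\sum_ix_i(t)x_i(s)=\langle x_t,x_s\rangle,\\
\lambda_+=\limsup_{t\to\infty}\frac{\log\|y_t\|}{t},\qquad
\lambda_-=\liminf_{t\to\infty}\frac{\log\|y_t\|}{t}.
\end{gather*}
Sans-serif letters denote causal operators on functions of time. In particular
$\oG$ is multiplication by $\phi'(x_t)=1-u_t^2$.

\begin{lemma}\label{lem:unit}
We have $S^*u=\oR u$ and $S^*h=\oR h$, where
\begin{equation}\label{resp}
\oR=\E[\oG\oX],\qquad \oX=(1-\tau g\oK\oR\oG)^{-1}g\oK .
\end{equation}
Thus, with $\eta=Su$ and $\eta'=Sh$,
\begin{equation}\label{unit}
x=ae^{-t}\xi+g\oK\eta+\tau g\oK\oR\,\phi(x),\qquad
y=e^{-t}\xi'+g\oK\eta'+\tau g\oK\oR\oG y .
\end{equation}
The Gaussian families $(\xi,\eta)$ and $(\xi',\eta')$ are independent.
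\end{lemma}

\begin{proof}
Suppose this is true on $[0,t]$. Then Eq.~\eqref{unit} holds on $[0,t+D]$ and
involves $\eta,\eta'$ only on $[0,t]$. The derivative of $u$ with respect to
$\eta$ is $\oG\oX$, so Gaussian integration by parts gives $S^*u=\oR u$. Next,
$h$ is $\oG\oX\eta'$ plus a multiple of $\xi'$, with coefficients that depend
only on $(\xi,\eta)$. By independence $S^*h=\oR h$, and $h$ is orthogonal to
$u$ at all pairs of times in $[0,t+D]$. Since $S$ is an isometry, independence
extends to that interval.
\end{proof}

\section{Phase Diagram}

The eigenvalues of $J$ fill the ellipse $g\cE$, where
$\cE=\{z+\tau\bar z:|z|\le1\}$ \cite{Sommers}. As in Refs.~\cite{MW,BLO}, we
compare it with the contour $\mu(i\mathbb R)$. The ellipse reaches
$\mu(i\omega)$ at the coupling $\hat g(\omega)$ given by
\begin{equation}
\hat g(\omega)^2=\frac{(\Re\mu(i\omega))^2}{(1+\tau)^2}
+\frac{(\Im\mu(i\omega))^2}{(1-\tau)^2},
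\end{equation}
and the linear threshold is $g_c=\min\hat g$. For $w\in g_c\cE$, the equation
$\mu(\lambda)=w$ has no root with $\Re\lambda>0$. Indeed there is none for
$w=0$, and none can cross the imaginary axis while $w$ is interior to
$g_c\cE$. We shall often use
\[
\rho(\lambda)=\frac{\mu(\lambda)}{\mu'(\lambda)}=\frac{1+\lambda}{1+D+D\lambda},
\qquad \Re\rho(i\omega)\ge\frac1{1+D}.
\]

\begin{theorem}\label{thm:below}
Let $D>0$, $|\tau|<1$ and $g<g_c$. There are $K,\beta>0$ such that
$\Delta(t,t)\le Ka^2e^{-2\beta t}$ for every kick size $a$ and all $t\ge0$.
\end{theorem}

\begin{proof}
We show that $\rho$ is a stability multiplier in the sense of Zames and Falb
\cite{ZF}. The angle $\vartheta(\omega)=\arg\mu'(i\omega)$ has
$\vartheta'>0$, and $\Re[\mu(i\omega)e^{-i\vartheta}]$ is positive and tends
to infinity with $|\omega|$. Let $g'$ be the largest number such that
$\Re[(\mu(i\omega)-w)e^{-i\vartheta}]\ge0$ for all real $\omega$ and all
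$w\in g'\cE$. Equality holds at some $(\omega,w)$. There the
$\omega$-derivative $\vartheta'\,\Im[(\mu(i\omega)-w)e^{-i\vartheta}]$ also
vanishes. Hence $w=\mu(i\omega)$ and $g'\ge g_c$.

For $w\in g\cE$ it follows that $\Re[\rho-w/\mu']\ge(1-g/g_c)/(1+D)$ on the
imaginary axis. By uniform continuity there are $c>0$ and
$\beta\in(0,\frac12)$ with
\begin{equation}\label{pos}
\Re[\rho\,(1-w/\mu)]\ge c\qquad\text{for }\Re\lambda=-\beta,\ w\in g\cE .
\end{equation}

Let $\mathsf Z$ have symbol $\rho$. Then $D\mathsf Zf=f-k*f$, where
$k(s)=D^{-1}e^{-(1+D)s/D}$ and $\int_0^\infty ke^{2\beta s}ds\le1$. The
functions $V_1(x)=\int_0^x\psi\,d\phi$ and $V_2(x)=\int_0^x\phi\,d\psi$ are
non-negative. Since $\phi$ and $\psi$ increase,
$\phi(x)\psi(x')\le V_1(x)+V_2(x')$, with equality when $x=x'$. Therefore
\[
\int_0^te^{2\beta s}\langle u_s,(\mathsf Z\psi(x))_s\rangle\,ds\ge0 .
\]
Now insert $\psi(x)=ae^{-s}\xi-(1-\oK\cJ)u$. The numerical range of $\cJ$ lies
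in $g\cE$, because $\|S\|=1$. Eq.~\eqref{pos} and Plancherel's identity for
$u1_{[0,t]}$ give
$\int_0^te^{2\beta s}\|u_s\|^2ds\le\mathrm{const}\cdot a^2$. The claim follows
from Eq.~\eqref{int}.
\end{proof}

From now on we work in the oscillatory region
\begin{equation}\label{region}
-1<\tau<\tau^c(D)=-\big(1+D-\sqrt{D^2+2D}\big)^2 .
\end{equation}
To identify it, take $\tau<0$ and write
$(1+\tau)^2\hat g^2=1+\omega^2-kI(\omega)^2$, with
$k=-4\tau/(1-\tau)^2\in(0,1)$ and $I=\omega\cos\omega D+\sin\omega D$.
Condition \eqref{region} says $k(1+D)^2>1$. When it fails, the minimum is at
$\omega=0$, since $|I|\le(1+D)|\omega|$.

When it holds, let $\omega_1$ be the frequency at which $\arg\mu(i\omega)$
reaches $\pi/2$. Since $I^2\le1+\omega^2$, with equality at $\omega_1$, no
minimum lies beyond $\omega_1$. The derivative of $(1+\tau)^2\hat g^2$ is
$2\omega[1-k(I/\omega)I']$. On $(0,\omega_1]$ we have $I>0>I''$, so
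$(I/\omega)I'$ starts from $(1+D)^2$ and has negative derivative while it is
positive. Hence $\hat g$ is minimal exactly at one pair $\pm\omega_c\ne0$,
with $\hat g''(\omega_c)>0$ and $I(\omega_c)>0$.

The oscillatory state will be described by the constants
\begin{equation}\label{const}
\rho_c=\Re\rho(i\omega_c),\qquad
\chi=\frac{1-\tau^2}{4\,[D+(1+\omega_c^2)^{-1}]},\qquad
\kappa^2=\frac{\chi\,g_c}{\rho_c\,\hat g''(\omega_c)} .
\end{equation}
They arise as follows. Put $j(z)=z+\tau/z$ and write
$\mu(i\omega)=\hat g(\omega)j(z)$, where $z=z_ce^{i\theta}$ is on the unit
circle and $\theta=0$ at $\omega_c$. Note that $z_c^2\ne1$. Comparing the
derivatives of the arguments of both sides gives
$v:=d\omega/d\theta|_0=4\chi/|j(z_c)|^2$. Let $\lambda(\theta)$ be the root of
$\mu(\lambda)=g_cj(z)$ near $i\omega_c$. From
$\mu(\lambda(\theta))=\mu(i\omega)g_c/\hat g(\omega)$ we get
\begin{equation}\label{disp}
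\lambda(\theta)=i\omega_c+iv\theta-d\theta^2+O(\theta^3),\qquad
2\Re d=\chi v^2/\kappa^2>0 .
\end{equation}
Differentiating $\mu(\lambda(\theta))=g_cj(z)$ also gives
\begin{equation}\label{alpha}
\alpha:=\rho(i\omega_c)(1-\tau z_c^{-2})=v\,j(z_c)/z_c,\qquad
|\alpha|^2=4v\chi .
\end{equation}

\section{Heterogeneous Oscillatory State}

\begin{theorem}\label{thm:main}
Fix $D>0$, $\tau$ in the region \eqref{region}, and $p>\frac12$. Let
$g=g_c(1+\eps)$ and $a=\eps^p$, with $\eps>0$ small.
\begin{enumerate}
\item[(a)] For every $\delta>0$ there are $T_1,\eps_0>0$ such that
\[
\Big|\frac{\Delta(t,s)}{\eps}
-\cos\big(\omega_c(t-s)\big)\sech\big(\kappa\eps(t-s)\big)\Big|\le\delta
\]
for all $\eps\le\eps_0$, all $t\ge T_1/(\chi\eps^2)$ and all $s\in[0,t]$.
\item[(b)] The population average $\E x_t$ is zero. As $\eps\to0$ and
$\eps^2t\to\infty$, the pair $\eps^{-1/2}(x_t,x_{t+\pi/(2\omega_c)})$
converges in law to a standard planar Gaussian. In this limit the phases of
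the units are uniform, and independent of their Rayleigh-distributed
amplitudes.
\item[(c)] For every sufficiently small $\eps$, $\Delta(t,s)\to0$ as
$s\to\infty$ and $t-s\to\infty$.
\item[(d)] As $\eps\to0$,
\[
\lambda_\pm=\Big(\frac38\,\frac{1-\tau^2}{D+(1+\omega_c^2)^{-1}}+o(1)\Big)\eps^2 .
\]
In particular $\lambda_->0$ for every sufficiently small $\eps$.
\end{enumerate}
\end{theorem}

The proof separates three time scales: the period, the coherence time
$\eps^{-1}$, and the time $\eps^{-2}$ over which the envelope changes shape.
We first solve the equation that governs the last scale. We then derive it
from the network, and close the estimates by a continuity argument.

\subsection{The envelope equation}

Let $Q=\sech$ and $H_T(r)=(4\pi T)^{-1/2}e^{-r^2/4T}$. The complex envelope
$B(T,r)$ will obey
\begin{equation}\label{env}
\partial_TB=B''+\frac{2|B|^2B}{\|B\|_\infty^2},
\end{equation}
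where primes and the norm refer to $r\in\mathbb R$. Solutions are understood
in integral form, among bounded uniformly continuous functions of $r$. Since
$Q''=Q-2Q^3$, one solution is $e^TQ$. The nonlinearity is globally Lipschitz
in the supremum norm. There is therefore a unique solution $B_0$ that starts
from a Dirac mass, meaning that its free term is $H_T$ and that
$\sqrt T\|B_0(T)\|_\infty$ is bounded near $T=0$.

\begin{lemma}\label{lem:select}
$B_0$ is positive, even, and maximal at $r=0$. The profile $F_0=B_0/B_0(T,0)$
satisfies $F_0\le Q$, and $F_0\to Q$ uniformly as $T\to\infty$. For $0<T'<T$,
\begin{equation}\label{growth}
(T'/T)^{1/2}e^{T-T'}\le B_0(T,0)/B_0(T',0)\le e^{T-T'} .
\end{equation}
\end{lemma}

\begin{proof}
By Gronwall's lemma, $B_0$ is the limit as $n\to\infty$ of the solutions $B$
with initial data $(n/\pi)Q(nr)$. Picard iteration shows that these are
smooth, positive, even and strictly decreasing on $r>0$, and that $B,B'$
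vanish at infinity, locally uniformly in $T$. Put $F=B/B(T,0)$,
$\gamma=-F''(T,0)$ and $w=-\log F$. Then
\[
\partial_T\log B(T,0)=2-\gamma,\qquad
\partial_TF=F''+f(F),\qquad f(F)=(\gamma-2)F+2F^3 .
\]
Fix $A\in(0,1)$ and put $\zeta=(T+\frac1{2n^2})^{-1}$. We claim the following
two-sided estimate, modeled on Hamilton's gradient bound for the heat
equation \cite{Hamilton}:
\begin{equation}\label{grad}
A<\gamma<1+\zeta/2,\qquad A(1-e^{-2w})\le w'^2\le1-e^{-2w}+\zeta w .
\end{equation}
It holds at $T=0$, where $\gamma=n^2$ and $w'^2=n^2(1-e^{-2w})$.

Let $\Psi(w)$ be either bound on $w'^2$. Set $\Phi(F)=F\sqrt{\Psi(-\log F)}$
and $V=-F'-\Phi(F)$. On $r>0$,
\[
\partial_TV-V''-\big[f_F+\Phi_{FF}(\Phi-F')\big]V
=\frac{F}{2\sqrt\Psi}\,\mathcal S,
\]
where
\[
\mathcal S=\Psi\Psi_{ww}+8F^2\Psi
+\Psi_w\big(\gamma-2+2F^2-\Psi-\tfrac12\Psi_w\big)-\Psi_T .
\]
For the lower and upper bounds respectively, this equals
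\begin{align*}
\mathcal S&=2AF^2\big[\gamma-A+2(1-A)(1-F^2)\big],\\
\mathcal S&=(2F^2+\zeta)(\gamma-1-\zeta/2)-2\zeta(1-F^2-wF^2).
\end{align*}
As long as $A\le\gamma\le1+\zeta/2$, the first is non-negative and the second
is non-positive. The bracket multiplying $V$ is bounded above, because
$\sqrt\Psi$ is concave and increasing, so that $\Phi_{FF}\le0$. Also $V$
vanishes at $r=0$ and at infinity. The maximum principle thus preserves the
bounds on $w'^2$ up to the first time at which $\gamma$ touches one of its own
bounds.

At that time put $w_4=w''''(T,0)$. Expanding at $r=0$ gives
\[
w'^2=2\gamma w+(w_4/\gamma)w^2+O(w^3),\qquad
\dot\gamma=w_4-2\gamma^2+4\gamma .
\]
If $\gamma=A$, the lower bound forces $w_4\ge-2A^2$, so
$\dot\gamma\ge4A(1-A)>0$. If $\gamma=1+\zeta/2$, the upper bound forces
$w_4\le-2\gamma$, so $\dot\gamma\le-\zeta-\zeta^2/2<\dot\zeta/2$. Neither is
possible at a first contact. This proves Eq.~\eqref{grad}.

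Let $A\to1$. The bounds on $\gamma$ give Eq.~\eqref{growth}. Those on $w'$
give, for $r\ge0$,
\[
\int_0^{w}\frac{ds}{\sqrt{1-e^{-2s}+s/T}}\le r\le
\int_0^{w}\frac{ds}{\sqrt{1-e^{-2s}}}=\operatorname{arcsech}F .
\]
These inequalities pass to the limit $n\to\infty$ and imply the remaining
claims.
\end{proof}

An oscillation can also drift in frequency, so we need stability under complex
perturbations. Call $B$ Hermitian if $B(-r)=\overline{B(r)}$. We use two
classical facts. First, for $n=1,2$ the operator $\partial_r^2+n(n+1)Q^2$ has
spectrum $(-\infty,0]$ together with the simple eigenvalues $1^2,\dots,n^2$,
and its top eigenfunction is $Q^n$ \cite{LL}. Second, the growth rate of an
analytic semigroup is the supremum of the real part of the spectrum of its
generator \cite{Henry}.

\begin{lemma}\label{lem:rigid}
There is $\delta_0>0$ with the following property. Let $B$ be a Hermitian
solution of Eq.~\eqref{env} on $T\le0$, with $B(T,0)=\|B(T)\|_\infty>0$ and
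$\|B(T)/B(T,0)-Q\|_\infty\le\delta_0$ throughout. Then $B=B(0,0)e^TQ$.
\end{lemma}

\begin{proof}
Write the denominator in Eq.~\eqref{env} as $B(T,0)^2$. The equation for
$e^{-T}B$ is then homogeneous of degree one, and smooth near $Q$ on the real
Banach space of Hermitian functions. Its linearization acts on the even real
part $f_+$ and the odd imaginary part $f_-$ by
\[
f_+''-f_++6Q^2f_+-4f_+(0)Q^3,\qquad f_-''-f_-+2Q^2f_- .
\]
Both operators are relatively compact perturbations of $\partial_r^2-1$.
Outside $(-\infty,-1]$ their spectra consist of isolated eigenvalues of finite
multiplicity. The second has none on odd functions. The first annihilates $Q$.

Suppose that the first has an eigenvalue $\lambda$ with $\Re\lambda\ge0$ on
the quotient by $Q$. Choose the representative with $f(0)=0$. Then $f'(0)=0$
as well, and
\[
f''+6Q^2f-k^2f=cQ,\qquad k=\sqrt{1+\lambda},\quad\Re k>0,\quad|k|\ge1 .
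\]
Here $c\ne0$, since otherwise $f=0$. The homogeneous equation has the decaying
solution $Y=e^{-kr}(k^2-1+3k\tanh r+3\tanh^2r)$. Multiplying by $Y$ and
integrating by parts gives $\int_0^\infty QY=0$. On the other hand, the
identities $Q\tanh=-Q'$ and $2Q\tanh^2=Q+Q''$ give
\[
\int_0^\infty QY=\frac{3k}2-\frac{k^2-1}2\int_0^\infty e^{-kr}Q
=k+\int_0^\infty e^{-kr}Q^3 .
\]
The last integral has modulus at most $\pi/4<|k|$, a contradiction.

The linearized flow therefore decays exponentially modulo $Q$. For large
$T_0$, the map $B(T)/B(T,0)\mapsto B(T+T_0)/B(T+T_0,0)$ at least halves the
distance to $Q$ in some $\delta_0$-neighborhood of $Q$. An orbit that has
stayed in this neighborhood for an infinite time equals $Q$.
\end{proof}

\subsection{Response of a single unit}

Put $C(t,s)=\langle u_t,u_s\rangle$ and $q(t)=C(t,t)$. We work on an interval
$[0,t_*]$ on which
\begin{equation}\tag{H1}\label{H1}
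q(t)\le2\eps,\qquad
\Big|\int_s^t(\eps-q)\Big|\le\eps^{-1/2}\quad\text{for }0\le t-s\le\eps^{-2}.
\end{equation}
This hypothesis is removed in Sec.~\ref{sec:all}. Constants in $\lesssim$ and
$O(\cdot)$ do not depend on $\eps$ or $t_*$, and $c>0$ may decrease from line
to line.

We write $\oO(\delta)$ for a causal integral operator with kernel
$O(\delta e^{-c(t-s)})$. Such bounds multiply, and
$(1+\oO(\eps))^{-1}=1+\oO(\eps)$. If $\mathsf B$ is causal with norm
$\|\mathsf B\|_\beta$ on $L^2(e^{2\beta t}dt)$, for a fixed $\beta>0$, then
\begin{equation}\label{sand}
\oO(1)\,\mathsf B\,\oO(1)=\oO(\|\mathsf B\|_\beta).
\end{equation}
This follows from the Cauchy--Schwarz inequality once $\beta$ is lowered below
$c$. Lowering $\beta$ does not increase the norm of a causal operator, because
a decreasing weight is a superposition of indicators of intervals $[0,t]$.

For $\Re\lambda\ge0$, the point $\mu(\lambda)/g_c$ is not interior to $\cE$.
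So $1/\hat R+\tau\hat R=\mu/g_c$ has a unique root with
$|\hat R(\lambda)|\le1$. For a small $\beta\in(0,\frac12)$, this root
continues analytically to $\Re\lambda\ge-\beta$ with
$|\tau|\sup|\hat R|^2<1$. The operator $\oR_0$ with symbol $\hat R$ satisfies
\[
\oR_0=g_c\oK(1+\tau\oR_0^2),\qquad |\tau|\,\|\oR_0\|_\beta^2<1 .
\]
Let $\oY=(1-\tau g\oK\oR)^{-1}g\oK$ and $\oM=\oR(1+\tau\oR^2)^{-1}$.

\begin{lemma}\label{lem:resp}
Under \eqref{H1}, for small $\eps$, the operators $\oX,\oY,\oR,\oR_0$ are
$\oO(1)$ with deterministic constants, and
\begin{equation}\label{M}
\oR=\oR_0+\oO(\eps),\qquad \oM=(1+\eps-q)\,g_c\oK+\oO(\eps^2).
\end{equation}
For each $k<\infty$,
\begin{equation}\label{mom}
\|x_t\|_k\lesssim\sup_{s\le t}e^{-c(t-s)}\|u_s\|,\qquad
\|y_t\|_k\lesssim\sup_{s\le t}e^{-c(t-s)}\|h_s\| .
\end{equation}
\end{lemma}

\begin{proof}
If $\oG_1$ is multiplication by any function with values in $[0,1]$, then
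\[
1-\tau g_c\oK\oR_0\oG_1=(1+\tau\oR_0^2)^{-1}\big[1+\tau\oR_0^2(1-\oG_1)\big].
\]
This has an inverse bounded uniformly in $\oG_1$, however strongly the unit
saturates.

Suppose for now that $\|\oR-\oR_0\|_\beta\le\sqrt\eps$. Then
$1-\tau g\oK\oR\oG_1$ also has a uniformly bounded inverse $\mathsf B$. By
Eq.~\eqref{sand},
$\mathsf B\oK=\oK+\tau g\oK(\oR\oG_1\mathsf B)\oK=\oO(1)$. This gives the
bounds on $\oX,\oY,\oR$, and the same argument applies to $\oR_0$. Taking
$\oG_1=\phi(x)/x$ in Eq.~\eqref{unit} gives
\[
|x_t|\lesssim ae^{-ct}|\xi|+\int_0^te^{-c(t-s)}|\eta_s|\,ds .
\]
Since $\eta_s$ is Gaussian with norm $\|u_s\|$, and $a\lesssim\|u_0\|$, we
obtain Eq.~\eqref{mom} for $x$. The proof for $y$ uses $\oG_1=\oG$. In
particular $\|1-\phi'(x_t)\|_k\lesssim\eps$.

The definitions give the identities
\begin{align}
\oX-\oY&=-\tau\oX\oR(1-\oG)\oY,\label{XY}\\
\oR-\oY&=-\E\big[(1+\tau\oG\oX\oR)(1-\oG)\big]\oY,\label{RY}\\
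\oY-\oR_0&=\eps\oR_0+\tau\oR_0\big[(1+\eps)\oR-\oR_0\big]\oY .\label{YR}
\end{align}
The right side of Eq.~\eqref{RY} has norm $O(\eps)$, because $1-\oG$ reduces
the norm of a deterministic function by a factor $O(\eps)$ in mean square.
Eq.~\eqref{YR} gives first $\|\oY\|_\beta\le\|\oR_0\|_\beta+O(\sqrt\eps)$,
and then
\[
\|\oR-\oR_0\|_\beta\le\vartheta\,\|\oR-\oR_0\|_\beta+O(\eps)
\]
with a fixed $\vartheta<1$. On the right sides above, $\oR$ is always
multiplied on the left by an operator containing the delay. So the estimate on
$[0,t+D]$ requires the supposition, and the norm on the right, only on
$[0,t]$. Induction over steps of length $D$ gives
$\|\oR-\oR_0\|_\beta=O(\eps)$ and justifies the supposition.

Eqs.~\eqref{sand}, \eqref{RY} and \eqref{YR} now give
$\oR-\oR_0=\oO(\eps)$. Finally, $\E\oX=g\oK(1+\tau\oR^2)$ by
Eq.~\eqref{resp}, and
\[
\oR=(1-q)\,\E\oX+\E[(\oG-\E\oG)(\oX-\oY)] .
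\]
The last term is $\oO(\eps^2)$ by Eq.~\eqref{XY}. Multiplying on the right by
$(1+\tau\oR^2)^{-1}=1-\tau g_c\oK\oR_0+\oO(\eps)$ gives the formula for $\oM$.
\end{proof}

The process $X=(1+\tau\oY\oR)(ae^{-t}\xi)+\oY\eta$ is centered Gaussian, and
\begin{equation}\label{gauss}
x-X=-\tau\oY\oR\,\psi(x),\qquad
\|x_t-X_t\|_k+\|u_t-X_t\|_k\lesssim\eps\sup_{s\le t}e^{-c(t-s)}\|u_s\| .
\end{equation}

\subsection{Propagation through the network}

Let $P=1-SS^*$ be the projection on $\ker S^*$, and put
$\sigma_t=ae^{-t}\xi-P\psi(x_t)$. Applying $P$ to Eq.~\eqref{unit} gives
$(1-\tau g\oK\oR)Pu=\sigma$. Also $u=S\oR u+Pu$. Iterating, we obtain the
exact formula
\begin{equation}\label{wold}
u_t=\sigma_t+\sum_{n\ge0}S^n\!\int_0^t\Gamma_n(t,s)\sigma_s\,ds,\qquad
1+\sum_{n\ge0}z^n\Gamma_n=(1-z\oR)^{-1}(1-\tau g\oK\oR)^{-1}.
\end{equation}
The sums are finite because of the delay, and the spaces $S^n\ker S^*$ are
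mutually orthogonal. The next lemma says that a signal emitted at time $s$
travels in $n$ at speed $v$ and spreads diffusively. From now on
\[
\ell=t-s,\qquad L=\chi\eps^2\ell,\qquad T=\chi\eps^2t,\qquad
\Pi_\ell(n)=\frac{(1+\ell)^{1/2}}{1+\ell+n^2},
\]
and $T_*=\chi\eps^2t_*$.

\begin{lemma}\label{lem:prop}
Under \eqref{H1}, for small $\eps$, there are real functions $Z>0$ and
$\varphi$, with $Z(0)=1$, $\varphi(0)=0$ and
\begin{equation}\label{Z}
\frac{\dot Z}{2Z}+i(\dot\varphi-\omega_c)
=\rho(i\omega_c)(\eps-q)+O(\eps^2+\eps e^{-ct}),
\end{equation}
such that $\tilde\Gamma_n=(Z(s)/Z(t))^{1/2}\Gamma_n(t,s)$ is
$O(e^{L/8}\Pi_\ell(n-v\ell))$. For $\ell\ge1$,
\[
\tilde\Gamma_n=2\Re\big[\alpha z_c^{-n}e^{i(\varphi(t)-\varphi(s))}
H_{d\ell}(n-v\ell)\big]
+O\big((\ell^{-1/2}+\eps^{1/4})e^{L/8}\Pi_\ell(n-v\ell)\big).
\]
\end{lemma}

\begin{proof}
Let $\Gamma^z=\sum z^n\Gamma_n$ and $j=j(z)$. We have the factorization
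$(1-z\oR)(1-\tau\oR/z)=(1-j\oM)(1+\tau\oR^2)$. With Lemma~\ref{lem:resp} it
gives
\begin{equation}\label{fact}
1+\Gamma^z=(1-j\oM)^{-1}\big(1-\tau\oR_0/z+\oO(\eps)\big).
\end{equation}
Write $\oM=g_c\oK+\mathsf V$. The symbol of $(1-jg_c\oK)^{-1}$ is
$\mu/(\mu-g_cj)$. Near an arc of the unit circle that avoids $z_c$ and
$\bar z_c$, its poles lie in $\Re\lambda\le-c$. Shifting the inversion contour
and summing a Neumann series gives $\Gamma^z=\oO(1)$ there.

Now let $z=z_ce^{i\theta}$, with $\theta$ in a small complex disc. We take the
disc so small that $|\Re\lambda(\theta)|$ is much less than the decay rates
$c$ that occur below. Write $\lambda=\lambda(\theta)$ and $\rho=\rho(\lambda)$.
The contour now crosses one pole, so
$(1-jg_c\oK)^{-1}=\rho(\partial_t-\lambda)^{-1}+1+\oO(1)$. To solve
$f_*=f+j\oM f_*$, put $A=\rho(\partial_t-\lambda)^{-1}(f+j\mathsf Vf_*)$. A
Neumann series gives
\[
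f_*=(1+\oO(\eps))A+(1+\oO(1))f,\qquad
\dot A=\lambda A+\mathsf UA+\rho(1+\oO(\eps))f,
\]
where $\mathsf U=\rho j\mathsf V+\oO(\eps^2)$.

We remove the memory term $\mathsf UA$. By contraction, the equations
\[
\nu(t)=\int_0^t\mathsf U(t,s)e^{\Lambda(s)-\Lambda(t)}ds,\qquad
\Lambda(t)=\int_0^t(\lambda+\nu),
\]
have a solution $\nu=O(\eps)$, analytic in $\theta$. By Eq.~\eqref{M} and
$g_cj=\mu(\lambda)$,
\begin{equation}\label{nu}
\nu(t)=\rho\,(\eps-q(t))+O(\eps^2+\eps e^{-ct}).
\end{equation}
Let $A_1=\dot A-(\lambda+\nu)A$. Substituting
$A(s)=e^{\Lambda(s)-\Lambda(t)}A(t)-\int_s^te^{\Lambda(s)-\Lambda(s')}A_1(s')ds'$
gives $\mathsf UA=\nu A+\oO(\eps)A_1$. Hence $A_1=\rho(1+\oO(\eps))f$, and $A$
is obtained from $A_1$ by the kernel $e^{\Lambda(t)-\Lambda(s)}$. Insert this
in Eq.~\eqref{fact} and use $\hat R(\lambda)=1/z$. The result is
\begin{equation}\label{slow}
\Gamma^z(t,s)=e^{\Lambda(t)-\Lambda(s)}
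\big[\alpha+O(|\theta|+\eps+e^{-c\ell})\big],
\end{equation}
and the bracket is analytic in $\theta$.

Define $\frac12\log Z+i\varphi$ as the value of $\Lambda$ at $\theta=0$. Then
Eq.~\eqref{nu} gives Eq.~\eqref{Z}. By Eq.~\eqref{disp} and the Schwarz lemma,
$\Lambda(t)-\Lambda(s)$ differs from its value at $\theta=0$ by
\[
(iv\theta-d\theta^2)\ell+O(\ell|\theta|^3+\Xi|\theta|),\qquad
\Xi=\sup_\theta\Big|\int_s^t\nu\Big| .
\]
We have $\Xi\lesssim\eps\ell$, and \eqref{H1} gives
$\Xi\lesssim\eps^{-1/2}(1+L)$. Thus $\Xi^2/\ell\lesssim\eps^{1/2}(1+L)$.

Compute the Fourier coefficient $\Gamma_n$ with a smooth partition of unity.
Near $z_c$ and for $\ell\ge1$, set $\theta=k/\sqrt\ell$, and remove from
Eq.~\eqref{slow} the factor $e^{iv\theta\ell}$ and the exponential at
$\theta=0$. What remains, cutoff included, is $\alpha e^{-dk^2}$ plus an error.
By Cauchy's estimates, this error and its first two derivatives have
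$L^1(dk)$ norms
\[
\lesssim(\ell^{-1/2}+\eps+\Xi\ell^{-1/2})\,e^{O(\Xi^2/\ell)}
\lesssim(\ell^{-1/2}+\eps^{1/4})\,e^{L/8}.
\]
Two integrations by parts give the stated error term. The neighborhood of
$\bar z_c$ contributes the complex conjugate. The other arcs, and the whole
circle when $\ell<1$, contribute $O(e^{-c\ell}/(1+n^2))$, which is absorbed in
the stated bounds.
\end{proof}

\subsection{From the network to the envelope}

We remove the common gain $Z$ by defining
\[
b=\frac qZ,\qquad m=\frac\eps Z,\qquad
\tilde C(t,t')=\frac{C(t,t')}{\sqrt{Z(t)Z(t')}}
=\frac{C(t,t')}{\eps}\sqrt{m(t)m(t')} .
\]
By Eq.~\eqref{Z}, $m$ is a moving average of $b$ over times of order
$\eps^{-1}$:
\begin{equation}\label{m}
\dot m=-2\rho_c\eps\,(m-b)+O(\eps^2+\eps e^{-ct})\,m,\qquad m(0)=\eps .
\end{equation}
For a small fixed $c_0>0$, put
\[
\bar b(t)=\sup_{s\le t}e^{-c_0(t-s)}b(s),\qquad
\cM(t)=\eps^2\int_0^te^{L/2}\,\bar b(s)\,ds .
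\]
By \eqref{H1}, $b\le2m$ and $\bar b\lesssim m$.

We have $\psi(x)=x^3/3+O(|x|^5)$. The Wick cube
$X^{[3]}=X^3-3(\E X^2)X$ is orthogonal to $\xi$ and to the range of $S$. With
Eq.~\eqref{gauss}, this splits $Z^{-1/2}\sigma$ into three terms in
$\ker S^*$:
\[
\sigma^0_s=a\big(e^{-s}+O(\eps e^{-cs})\big)\xi,\qquad
\sigma^1_s=-\tfrac13Z(s)^{-1/2}X_s^{[3]},\qquad
\|\sigma^2_s\|\lesssim\eps^2\,\bar b(s)^{1/2}.
\]
The coefficient of $\xi$ is deterministic, and Wick's formula gives
\begin{equation}\label{source}
\langle\sigma^1_s,\sigma^1_{s'}\rangle
=\tfrac23\,C(s,s')^2\,\tilde C(s,s')
+O\Big(\eps^3\sqrt{\bar b(s)\bar b(s')}\Big).
\end{equation}

By Eq.~\eqref{wold}, covariances of sources are integrated against
$\cK=\sum_n\tilde\Gamma_n(t,s)\tilde\Gamma_n(t',s')$. Let $\ell'=t'-s'$ and
$L'=\chi\eps^2\ell'$. Lemma~\ref{lem:prop} and the convolution rule for Cauchy
densities give
\begin{equation}\label{Kbound}
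|\cK|\lesssim e^{(L+L')/8}\,\Pi_{\max(\ell,\ell')}(\ell-\ell').
\end{equation}
The last factor has bounded integrals in $\ell$ and in $\ell'$. By Schur's
test,
\begin{equation}\label{schur}
\eps^2\iint|\cK|\sqrt{\bar b(s)\bar b(s')}\,ds\,ds'
\lesssim\sqrt{\cM(t)\cM(t')} .
\end{equation}
The same test shows that the region where
$\max(L,L',\eps|\ell-\ell'|)\ge A$ contributes only $O(A^{-1/2})$ times the
right side.

Now let $\eps\to0$ and $\ell\to\infty$, with $L$ bounded and
$\ell-\ell'=O(\sqrt\ell)$. Insert the main term of Lemma~\ref{lem:prop} into
$\cK$. The terms containing $z_c^{\pm2n}$ are negligible by summation by
parts, since $z_c^2\ne1$. The others are Riemann sums for a convolution of
Gaussians. Using Eqs.~\eqref{disp} and \eqref{alpha}, we find
\begin{equation}\label{Kasym}
\cK=8\chi\kappa\eps\,
\cos\big(\varphi(t)-\varphi(t')-\varphi(s)+\varphi(s')\big)
H_L\big(\kappa\eps(\ell-\ell')\big)+o(\ell^{-1/2}).
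\end{equation}

Write $Z^{-1/2}u=U^0+U^1+U^2$. Here $U^0$ is the whole contribution of
$\sigma^0$ to Eq.~\eqref{wold}, $U^1$ is the contribution of $\sigma^1$ to the
integral, and $U^2$ is the rest. Then $U^0_t\perp U^1_{t'}$, and for $t'\le t$
\begin{equation}\label{U}
|\langle U^0_t,U^0_{t'}\rangle|\lesssim a^2e^{T/4}\Pi_t(t-t'),\qquad
\|U^1\|^2\lesssim\cM,\qquad\|U^2\|^2\lesssim\eps^2(\cM+\bar b).
\end{equation}
Put $b_0=8\chi\kappa\eps a^2/(1+\omega_c^2)$ and $r=\kappa\eps(t-t')$. Let
$\eps\to0$ and $t\to\infty$, with $T$ bounded and $t-t'=O(\sqrt t)$.
Eq.~\eqref{Kasym} and dominated convergence give
\begin{equation}\label{kick}
\langle U^0_t,U^0_{t'}\rangle
=b_0\big[\cos(\varphi(t)-\varphi(t'))H_T(r)+o(T^{-1/2})\big].
\end{equation}

At late times we need a second hypothesis, for a fixed $T_1\ge4$:
\begin{equation}\tag{H2}\label{H2}
\big|\log(b(t)/b(s))-L\big|\le\tfrac14
\qquad\text{for }T\ge T_1,\ 0\le L\le1 .
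\end{equation}
We say that the network converges to $B$ at scale $b_*$ if
\begin{equation}\label{conv}
\frac{C(t,t')}{\eps}=\Re\Big[e^{i\omega_c(t-t')}\frac{B(T,r)}{B(T,0)}\Big]+o(1),
\qquad \frac{b(t)}{b_*},\ \frac{m(t)}{b_*}=B(T,0)+o(1),
\end{equation}
for $t,t'\le t_*$, locally uniformly in $(T,r)$.

\begin{lemma}\label{lem:kin}
Let $\eps\to0$ along a sequence for which \eqref{H1} holds on $[0,t_*]$.
\begin{enumerate}
\item[(i)] If $T_*$ is bounded, the network converges to $B_0$ at scale $b_0$
on $T>0$. With constants depending on the bound on $T_*$,
\begin{equation}\label{early}
\bar b(t)\lesssim a^2(1+t)^{-1/2}\lesssim m(t)\lesssim\eps,\qquad
\cM(t)\lesssim T\,a^2(1+t)^{-1/2}.
\end{equation}
\item[(ii)] Suppose that $T_*\to\infty$ and \eqref{H2} holds. Then
$\|U^0_{t_*}\|^2=o(b(t_*))$. With the origin of $T$ moved to $T_*$, a
subsequence converges at scale $b(t_*)$ to a Hermitian solution of
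Eq.~\eqref{env} on $T\le0$, with $B(T,0)=\|B(T)\|_\infty>0$.
\end{enumerate}
In both cases, eventually $\cM\le K_0m$ on $[0,t_*]$, where $K_0$ depends only
on $\tau$ and $D$.
\end{lemma}

\begin{proof}
\emph{Bounds.} In case (i), Eq.~\eqref{U} gives
\[
\bar b(t)\lesssim a^2(1+t)^{-1/2}+\eps^2\int_0^t\bar b+\eps^2\bar b(t).
\]
Gronwall's lemma gives the bounds on $\bar b$ and $\cM$. Since $U^0\perp U^1$,
Eq.~\eqref{kick} gives $b\gtrsim a^2t^{-1/2}$ for $t$ beyond a constant. The
bounds on $m$ follow from Eq.~\eqref{m} and $a^2\le\eps$.

In case (ii), case (i) applies up to $T_1$. For $s\le t$ beyond that time,
\eqref{H2} gives
\begin{equation}\label{late}
e^{-5L/4}\lesssim b(s)/b(t)\lesssim e^{-3L/4},\qquad\bar b(t)\lesssim b(t).
\end{equation}
Hence $\cM/b$ stays bounded. By Eq.~\eqref{U}, $\|U^0_t\|^2/b(t)\to0$ when
$T\to\infty$.

\emph{Compactness.} Regard
\[
\Sigma_\eps=8\eps^{-2}b_*^{-1}e^{-i(\varphi(s)-\varphi(s'))}
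\langle\sigma^1_s,\sigma^1_{s'}\rangle
\]
as a function of the slow time $T'$ of $s$ and of $\kappa\eps(s-s')$, extended
by zero. It is locally bounded, so a subsequence has a local weak-$*$ limit
$\Sigma$. This limit is $O(T'^{-1/2})$ in case (i) and $O(e^{3T'/4})$ in case
(ii).

Consider the double integral for $\langle U^1_t,U^1_{t'}\rangle$. Discard the
regions $\max(L,L',\eps|\ell-\ell'|)\ge A$ and $L\le1/A$, and in case (i) also
$T'\le1/A$. By Schur's test and the bounds above, they contribute an
arbitrarily small multiple of $b_*$ for large $A$. On the rest,
Eq.~\eqref{Kasym} applies. Together with Eqs.~\eqref{U} and \eqref{kick}, this
yields
\[
\tilde C(t,t')/b_*=\Re\big[e^{i(\varphi(t)-\varphi(t'))}B(T,r)\big]+o(1),
\]
where, in the two cases,
\[
B(T)=H_T+\int_0^TH_{T-T'}*\Sigma(T')\,dT',\qquad
B(T)=\int_{-\infty}^TH_{T-T'}*\Sigma(T')\,dT' .
\]
The convergence is locally uniform, because the space-time heat kernel depends
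continuously on $(T,r)$ in the local $L^1$ norm.

\emph{Identification.} Taking $t'=t$ shows that $b/b_*$ has a continuous
limit, which is positive by the lower bounds on $b$. Eq.~\eqref{m} then gives
$m/b\to1$. Indeed $m(0)$ and the past values of $b$ are at most
$\eps^{-O(1)}b_*$, while a fixed interval of slow time damps them by
$e^{-c/\eps}$. Thus $q/\eps\to1$, and Eq.~\eqref{Z} gives
$\varphi(t)-\varphi(t')=\omega_c(t-t')+o(1)$.

This phase makes a full turn while $r$ changes by $O(\eps)$. The symmetry of
$C$ therefore shows that $B$ is Hermitian, and the Cauchy--Schwarz inequality
shows that $|B|\le B(T,0)$. We have proved Eq.~\eqref{conv}. With
$\vartheta=\omega_c(s-s')$, Eq.~\eqref{source} now reads
\[
\Sigma_\eps=\tfrac{16}3\,e^{-i\vartheta}\big(\Re[e^{i\vartheta}B]\big)^3
/B(T',0)^2+o(1).
\]
By the Riemann--Lebesgue lemma, $\Sigma=2|B|^2B/B(T',0)^2$. So $B$ solves
Eq.~\eqref{env}. In case (i), uniqueness gives $B=B_0$ and convergence of the
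whole sequence.

\emph{The constant $K_0$.} For small $T$, Eq.~\eqref{early} gives $\cM\le m$.
On compact subsets of $T>0$, Eqs.~\eqref{conv} and \eqref{growth} bound the
limit of $\cM/m$ by $\chi^{-1}\int_0^T(T/T')^{1/2}e^{-(T-T')/2}dT'$, which is
bounded uniformly in $T$. In case (ii), Eq.~\eqref{late} and $b\le2m$ carry
this bound beyond $T_1$, with a constant independent of $T_1$.
\end{proof}

\subsection{The autocorrelation at all times}\label{sec:all}

Local convergence is not enough for Lemma~\ref{lem:rigid}, because the
autocorrelation might revive at very long lags. We exclude this as part of the
continuity argument.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a,b)]
Fix a small $\delta\le\delta_0/3$, and let $r_0>0$ satisfy $Q(r_0)=\delta$. By
Lemma~\ref{lem:select}, choose $T_1\ge4$ with $\|F_0(T)-Q\|_\infty\le\delta$
for $T\ge T_1$. Add to \eqref{H1} and \eqref{H2} the conditions
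\begin{align}
|C(t,t')|/\eps&\le2\delta&&\text{for }r\ge r_0,\tag{H3}\label{H3}\\
|C(t,t')/\eps-\cos(\omega_c(t-t'))Q(r)|&\le2\delta
&&\text{for }0\le r\le r_0,\ T\ge T_1.\tag{H4}\label{H4}
\end{align}
Let $t_*>0$ be the first time $t$ at which one of the inequalities
(H1)--(H4) fails to hold strictly. Suppose that $t_*<\infty$ along a sequence
$\eps\to0$. Passing to a subsequence, we may assume that the same inequality
fails each time. We may also assume that $T_*$, $\eps t_*$ and the offending
value of $r$, if there is one, have limits in $[0,\infty]$. We exclude each
possibility.

\emph{The integral in \eqref{H1}.} By Eq.~\eqref{Z},
$2\rho_c\int_s^t(\eps-q)=\log(m(s)/m(t))+O(1)$. By Lemma~\ref{lem:kin} this is
$O(\log(1/\eps))$, so this inequality is strict.

\emph{Condition \eqref{H3} with $r\to\infty$.} We must bound
$\tilde C(t_*,t')/\sqrt{m(t_*)m(t')}$. Since $b\le2m$ and $\cM\le K_0m$, we
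have $\|U^2\|^2\lesssim\eps^2m$ and $\|U^0\|^2+\|U^1\|^2\lesssim m$. So the
terms containing $U^2$ contribute $O(\eps)$. If $T_*\to\infty$, the term
$\langle U^0_{t_*},U^0_{t'}\rangle$ contributes $o(1)$ by
Lemma~\ref{lem:kin}(ii). If $T_*$ is bounded, Eqs.~\eqref{U} and \eqref{early}
bound its contribution by a multiple of
\begin{equation}\label{kickfar}
\frac{1+t_*}{1+t_*+(t_*-t')^2},
\end{equation}
which tends to zero.

In $\langle U^1_{t_*},U^1_{t'}\rangle$, the pairs with $\kappa\eps|s-s'|<r_0$
have $\eps|\ell-\ell'|\to\infty$. They contribute $o(1)$ by the remark after
Eq.~\eqref{schur}. For the other pairs, \eqref{H3} and Eq.~\eqref{source} give
\[
|\langle\sigma^1_s,\sigma^1_{s'}\rangle|
\lesssim(\delta^2+\eps)\,\eps^2\sqrt{\bar b(s)\bar b(s')} .
\]
By Eq.~\eqref{schur}, $|C(t_*,t')|/\eps\le K_1\delta^2+o(1)$, with $K_1$
independent of $\delta$ and $T_1$. This is less than $2\delta$ if $\delta$ was
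chosen below $1/K_1$.

\emph{The other cases, when $T_*\to0$.} Conditions \eqref{H2} and \eqref{H4}
are empty. By Eq.~\eqref{early}, $U^1$ and $U^2$ are negligible. Expression
\eqref{kickfar} tends to zero for $r\ge r_0$, so \eqref{H3} is strict. It
remains to bound $q/\eps=b/m$. If $\eps t_*$ is bounded, then $m\gtrsim\eps$
and $b\lesssim a^2=o(\eps)$, so $q/\eps\to0$. If $\eps t_*\to\infty$,
Eq.~\eqref{kick} gives $b=(1+o(1))b_0H_T(0)$ on $[t_*/2,t_*]$. Since $H_T(0)$
decreases, Eq.~\eqref{m} gives $m(t_*)\ge(1-o(1))b(t_*)$. In both cases
$q(t_*)<2\eps$.

\emph{The other cases, when $T_*$ has a finite positive limit.} By
Lemma~\ref{lem:kin}(i), $q(t_*)/\eps\to1$ and the envelope converges to $F_0$.
Then \eqref{H2} is strict by Eq.~\eqref{growth}, \eqref{H3} is strict because
$F_0\le Q$, and \eqref{H4} is strict by the choice of $T_1$.

\emph{The other cases, when $T_*\to\infty$.} Take the limit $B$ of
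Lemma~\ref{lem:kin}(ii). Conditions \eqref{H3} and \eqref{H4}, with the
rapidly turning phase, give $\|B(T)/B(T,0)-Q\|_\infty\le3\delta$ for all
$T\le0$. By Lemma~\ref{lem:rigid}, $B=e^TQ$. Again all the inequalities are
strict.

Hence (H1)--(H4) hold for all times when $\eps$ is small. Eq.~\eqref{gauss}
gives $\Delta=C+O(\eps^2)$ uniformly, which proves (a) with $4\delta$ in place
of $\delta$. By Eq.~\eqref{unit}, $x_t$ is an odd function of $(\xi,\eta)$, so
$\E x_t=0$. Finally $\|x_t-X_t\|\lesssim\eps^{3/2}$ with $X$ Gaussian, and (a)
identifies the limiting covariance. This proves (b).
\end{proof}

The last case now applies to any sequence with $\eps\to0$ and $T_*\to\infty$.
In particular, writing $m$ as a function of slow time,
\begin{equation}\label{mgrow}
\sup_{0\le L\le1}\big|\log(m(T+L)/m(T))-L\big|\to0
\qquad\text{as }\eps\to0,\ T\to\infty .
\end{equation}

\subsection{Loss of coherence and chaos}

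\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix $\delta$ and $\eps$ for which (H1)--(H4) hold for all times. Let $\Theta$
be the upper limit of $|C(t,t')|$ as $t'\to\infty$ and $t-t'\to\infty$. Then
$\Theta\le2\delta\eps$.

For centered smooth functionals of $(\xi,\eta)$, the Gaussian interpolation
formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{cov}
|\langle f,f'\rangle|\le\|\partial_\xi f\|\,\|\partial_\xi f'\|
+\iint\Big\|\frac{\delta f}{\delta\eta_s}\Big\|\,
\Big\|\frac{\delta f'}{\delta\eta_{s'}}\Big\|\,|C(s,s')|\,ds\,ds' .
\end{equation}
The $\eta_s$-derivatives of $x_t$ and $X_t$ are $O(e^{-c\ell})$, and that of
$X_t^{[3]}$ has norm $O(\eps e^{-c\ell})$. The $\eta_s$-derivative of
$\sigma_t+\frac13X_t^{[3]}$ is the centered part of
$X_t^2\oY(t,s)-u_t^2\oX(t,s)$. By Eqs.~\eqref{XY} and \eqref{gauss}, it has
norm $O(\eps^2e^{-c\ell})$. The $\xi$-derivatives of all these variables tend
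to zero as $t\to\infty$. Using Wick's formula for the product of the two
cubes, and Eq.~\eqref{cov} for everything else, we get
\[
\limsup|\langle\sigma_t,\sigma_{t'}\rangle|
\lesssim\Theta^3+\eps^3\Theta\lesssim(\delta^2+\eps)\,\eps^2\,\Theta .
\]

Beyond $T_1$, $m$ and $b$ are comparable by \eqref{H4}. Eqs.~\eqref{Kbound}
and \eqref{late} therefore give
\[
\Big|\sum_n\Gamma_n(t,s)\Gamma_n(t',s')\Big|
\lesssim e^{-(L+L')/4}\,\Pi_{\max(\ell,\ell')}(\ell-\ell')
\]
for $s,s'$ beyond $T_1$. The right side has integral $O(\eps^{-2})$. For
earlier $s,s'$ the same bound holds with an $\eps$-dependent constant, so we
may take the upper limit under the integral over $(\ell,\ell')$. The cross
terms with $\sigma_t$ in Eq.~\eqref{wold} are treated in the same way, using
$\int\Pi_\ell(v\ell)\,d\ell<\infty$. We obtain
$\Theta\lesssim(\delta^2+\eps)\Theta$. For small $\delta$ and $\eps$ this
forces $\Theta=0$. Applying Eq.~\eqref{cov} to $x_t$ and $x_{t'}$ proves (c).
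\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
By Lemma~\ref{lem:unit}, $h$ satisfies Eq.~\eqref{wold} with the same kernels
$\Gamma_n$ and the source $e^{-t}\xi'-P(u_t^2y_t)$. The Gaussian process
$X'=(1+\tau\oY\oR)(e^{-t}\xi')+\oY\eta'$ is independent of $X$, and
$y-X'=-\tau\oY\oR(u^2y)$. We mark the quantities built from $h$ by a
superscript, keeping the same $Z$. For instance $b^h=\|h\|^2/Z$.

The source splits as before, with $a$ replaced by $1$ and $\sigma^1$ replaced
by $-Z^{-1/2}(X^2-\E X^2)X'$. Eq.~\eqref{source} holds with main term
$2C^2\tilde C^h$ and with $\bar b^h$ in the error. Eqs.~\eqref{U} and
\eqref{kick}, the Gronwall bound and the compactness step of
Lemma~\ref{lem:kin} carry over unchanged. Let $B^h$ be the limit, and let $F$
be the real limiting envelope of $C/\eps$. Averaging over the phase gives
\[
\Sigma^h=\frac{16}{2\pi}\int_0^{2\pi}e^{-i\vartheta}F^2\cos^2\vartheta\;
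\Re[e^{i\vartheta}B^h]\,d\vartheta=F^2\big(4B^h+2\overline{B^h}\big).
\]
So $k=\Re B^h$ satisfies
\begin{equation}\label{tangent}
\partial_Tk=k''+6F^2k,\qquad|k|\le k(T,0),
\end{equation}
and $k(T,0)$ is the limit of the normalized $b^h$.

On bounded intervals of $T$ we have $F=F_0$, and $k=k_0$ is the positive
solution that starts from a Dirac mass. Since $(Q^2)''=4Q^2-6Q^4$ and
$F_0\to Q$,
\[
\frac{d}{dT}\int Q^2k_0=\int\big[4+6(F_0^2-Q^2)\big]Q^2k_0\ge3\int Q^2k_0
\]
for large $T$. Hence $e^{-2T}k_0(T,0)\to\infty$.

Write $b^h$ as a function of slow time. Call $T\ge1$ \emph{good} if
$e^{-2T'}b^h(T')\le2e^{-2T}b^h(T)$ for all $T'\in[1,T]$. We claim that, as
$\eps\to0$ and $T\to\infty$ through good times,
\begin{equation}\label{good}
\sup_{0\le L\le1}\big|\log(b^h(T+L)/b^h(T))-4L\big|\to0 .
\end{equation}
Normalize by $b^h(T)$ and move the origin to $T$. Goodness, together with the
convergence to $k_0$ up to slow time $1$, bounds $\cM^h$ and makes the kick
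term negligible. Gronwall's lemma extends the bounds by one more unit of slow
time. A subsequence therefore converges to a solution of Eq.~\eqref{tangent}
on $(-\infty,1]$, and $F=Q$ by part (a). This solution has $k(0,0)=1$ and
$\|k(T')\|_\infty\le2e^{2T'}$ for $T'\le0$. Apart from the eigenvalue $4$, the
spectrum of $\partial_r^2+6Q^2$ lies in $(-\infty,1]$. Evolving from
$T'\to-\infty$ shows that only the top eigenfunction is present. So
$k=e^{4T'}Q^2$, which proves Eq.~\eqref{good}.

Fix $\delta'\in(0,\frac14)$. Choose $T_2$ so that, for small $\eps$, the
errors in Eqs.~\eqref{mgrow} and \eqref{good} are at most $\delta'$ when
$T\ge T_2$. If $T\ge T_2$ is good, then Eq.~\eqref{good} shows that $T+1$ is
good. One such time exists for small $\eps$. Indeed
$e^{-2T}k_0(T,0)\to\infty$, so on a sufficiently long fixed interval
$[1,T_3]$ the maximum of $e^{-2T}b^h(T)$ is attained beyond $T_2$.

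From then on, $\log b^h$ grows by $4\pm\delta'$ and $\log m$ by $1\pm\delta'$
in each unit of slow time. Thus $\log\|h_t\|^2=\log(\eps b^h/m)$ grows by
$3\pm2\delta'$. By Eq.~\eqref{mom} and $|h|\le|y|$, the upper and lower growth
rates of $\log\|y_t\|^2$ obey the same bounds. Hence
$|\lambda_\pm-\frac32\chi\eps^2|\le\delta'\chi\eps^2$, which is (d).
\end{proof}

\section{Discussion}

We have shown that, in an infinitely large network just above the instability
of Ref.~\cite{BLO}, a small random kick develops into a chaotic oscillation.
Its amplitude grows as $\eps^{1/2}$, as in a Hopf bifurcation. However, its
coherence lasts for a time of order $\eps^{-1}$, and perturbations grow at a
rate of order $\eps^2$. For the parameters $\tau=-0.7$ and $D=0.2$ of
Ref.~\cite{BLO}, our formulas give $g_c\approx1.38$, $\omega_c\approx2.08$,
$\kappa\approx0.25$ and $\lambda_\pm\approx0.49\,\eps^2$. The periodic motion
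seen there with a single unstable mode belongs to the opposite order of
limits, in which $N$ is fixed.

The closest antecedent is the theory of Sompolinsky, Crisanti and Sommers
\cite{SCS,CS}. For independent couplings without delay, it predicts a $\sech$
autocorrelation and an exponent quadratic in $\eps$ at the zero-frequency
transition. The reduction of the exponent to a Schr\"odinger problem is also
theirs. That calculation starts from stationary solutions and chooses among
them by a stability argument. Here the envelope is complex, the unit is not
exactly Gaussian, and the choice is made by the dynamics, through
Eq.~\eqref{env}.

Narrow-band chaos was found by Muscinelli, Gerstner and Schwalger \cite{MGS}
in the stationary mean-field theory of adapting units with independent
couplings. Spectral peaks can also come from cyclic correlations in the
couplings \cite{Sherf}. Chaos with reciprocal correlations and no delay has
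been studied by simulation \cite{MBO} and by numerical integration of
mean-field equations \cite{FU}. Related rigorous work treats linear networks
with elliptic couplings \cite{EKR}, and delayed networks with independent
couplings over bounded times \cite{CT}.

Theorem~\ref{thm:main} is local in the coupling and in the initial condition.
It does not cover large kicks above threshold, couplings far above threshold,
or the attractors of a fixed finite network. It also excludes the two ends of
the oscillatory region. At $\tau=\tau^c$ the curvature $\hat g''(\omega_c)$
vanishes, and at $\tau=-1$ the constant $\chi$ vanishes. We expect different
scaling laws at both points.

\begin{thebibliography}{99}
\bibitem{BLO} C. Bimbard, E. Ledoux, and S. Ostojic, \emph{Instability to a
heterogeneous oscillatory state in randomly connected recurrent networks with
delayed interactions}, arXiv:1605.07977 (2016).
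\bibitem{SCS} H. Sompolinsky, A. Crisanti, and H.-J. Sommers, Phys. Rev. Lett.
\textbf{61}, 259 (1988).
\bibitem{CS} A. Crisanti and H. Sompolinsky, Phys. Rev. E \textbf{98}, 062120
(2018).
\bibitem{MBO} D. Mart\'i, N. Brunel, and S. Ostojic, Phys. Rev. E \textbf{97},
062314 (2018).
\bibitem{JP} C. Jones and L. Pesenti, \emph{Fourier analysis of iterative
algorithms}, arXiv:2404.07881 (2024).
\bibitem{Yang} G. Yang, \emph{Tensor programs III: Neural matrix laws},
arXiv:2009.10685 (2020).
\bibitem{Sommers} H.-J. Sommers, A. Crisanti, H. Sompolinsky, and Y. Stein,
Phys. Rev. Lett. \textbf{60}, 1895 (1988).
\bibitem{MW} C. M. Marcus and R. M. Westervelt, Phys. Rev. A \textbf{39}, 347
(1989).
\bibitem{ZF} G. Zames and P. L. Falb, SIAM J. Control \textbf{6}, 89 (1968).
\bibitem{Hamilton} R. S. Hamilton, Comm. Anal. Geom. \textbf{1}, 113 (1993).
\bibitem{LL} L. D. Landau and E. M. Lifshitz, \emph{Quantum Mechanics}, 3rd
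ed. (Pergamon, 1977), \S23.
\bibitem{Henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic
Equations}, Lecture Notes in Mathematics 840 (Springer, 1981).
\bibitem{MGS} S. P. Muscinelli, W. Gerstner, and T. Schwalger, PLoS Comput.
Biol. \textbf{15}, e1007122 (2019).
\bibitem{Sherf} N. Sherf, K. E. Bassler, K. Josi\'c, and X. Pitkow, \emph{A
unified dynamical mean-field theory for local structures in random neural
networks}, arXiv:2612.02211 (2026).
\bibitem{FU} S. J. Fournier and P. Urbani, \emph{Chaos in high-dimensional
dynamical systems with tunable non-reciprocity}, arXiv:2601.04702 (2026).
\bibitem{EKR} L. Erd\H{o}s, T. Kr\"uger, and D. Renfrew, \emph{Randomly
coupled differential equations with elliptic correlations}, arXiv:1908.05178
(2019).
\bibitem{CT} T. Cabana and J. Touboul, \emph{Large deviations, dynamics and
phase transitions in large stochastic heterogeneous neural networks},
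arXiv:1302.6951 (2013).
\end{thebibliography}

\end{document}
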